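# WHEN SHARED STATES ARE NOT ENOUGH: THE MEMORY–ORACLE TRADE-OFF IN CONTEXTUAL STOCHASTIC BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Methods for contextual stochastic bilevel optimization (CSBO) typically keep a few shared states and re-solve lower problems, or keep one state per task. We determine how oracle complexity depends on the amount of state, over all algorithms. Suppose the memory holds about $k$ lower-level vectors and the upper dimension is between $\log^3(1/\epsilon)$ and $\epsilon^{-o(1)}$. Then the number of oracle calls necessary and sufficient for $\mathbb E\|\nabla F(\widehat x)\|^2\le\epsilon^2$ is $\epsilon^{-4}/\sqrt k+\epsilon^{-3}$, up to factors $\epsilon^{o(1)}$. With $M$ tasks, the same law holds until $k$ approaches $M$, where the complexity drops abruptly to $\epsilon^{-3}$. The lower bound holds in every larger dimension and allows exact sample Hessians of the lower objective and unlimited reuse of data. In particular, no correction scheme lets a shared-state method improve the exponent $4$, even with polylogarithmically many tasks, where per-task states attain the exponent $3$. The matching algorithm is a multilevel method that caches only its finest levels.

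## 1 INTRODUCTION

In CSBO (Hu et al., 2023a), one decision $x$ is evaluated against a family of lower problems indexed by a random context $\xi$:

$$
\min_{x\in\mathbb R^{d_x}}F(x):=\mathbb E_{\xi,\eta}\big[f(x,y^\star(x;\xi);\eta,\xi)\big],\qquad
y^\star(x;\xi):=\operatorname*{argmin}_{y\in\mathbb R^{d_y}}\mathbb E_{\eta|\xi}[g(x,y;\eta,\xi)].\tag{1}
$$

The known rates divide according to memory. RT-MLMC discards each lower solution after use and needs $\widetilde O(\epsilon^{-4})$ oracle calls (Hu et al., 2023a). With $M$ tasks, methods that track every task need $O(M\epsilon^{-3})$ calls (Guo et al., 2021; Hu et al., 2023b).

Anonymous (2027) asked whether the single-loop architecture, with one lower state shared by all contexts, can work for CSBO. They showed that its direct transfer optimizes the wrong objective, and restored convergence with random contextual corrections (RCSL-GA). Their negative result concerns one sampling protocol. It leaves open whether better corrections, compressed states or a moderate cache could recover the speed of per-task tracking. We therefore ask:

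*How many lower-level states must an algorithm keep, and how much does each one save?*

Our contributions are as follows.

- **A lower bound for every memory size.** Any algorithm with $kd_y$ bits needs $\Omega(\epsilon^{-4}/\sqrt k)$ calls when $d_x$ is at least a fixed positive power of $1/\epsilon$. In polylogarithmic dimension the loss is only $\epsilon^{o(1)}$. The bound already holds with $O(k)$ tasks.
- **A matching algorithm.** Cached multilevel descent uses $\widetilde O(kd_y+d_x)$ bits and $\widetilde O(\epsilon^{-4}\sqrt{d_x/k}+d_x\epsilon^{-3})$ calls. It assumes no regularity in the context.
- **A phase diagram.** In subpolynomial upper dimension, we obtain the optimal exponent as a function of both the memory and the number of tasks.

## 2 Related Work

**Contextual and multi-task bilevel optimization.** Besides the methods above, Yang et al. (2025) give fully first-order CSBO algorithms. Rates better than $\epsilon^{-4}$ are known under approximation assumptions on the response map (Bouscary et al., 2026), and for conditional stochastic optimization under higher smoothness (He & Kasiviswanathan, 2023). For ordinary bilevel problems, Grazzi et al. (2023) attain $\epsilon^{-4}$ without warm starts, motivated in part by their memory cost.

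**Optimization with limited memory.** Our model follows Woodworth & Srebro (2019). Memory lower bounds are known for nonsmooth convex optimization (Marsden et al., 2022; Blanchard et al., 2023; Menart et al., 2026). They force an algorithm to relearn a hidden object repeatedly, as we do. Our union bound over the memory state at the start of a time window is the method of Borodin & Cook (1982).

**Lower bounds for stationary points.** Hidden chains and smooth gates come from Carmon et al. (2020) and Arjevani et al. (2023). Spreading each hidden direction over many weakly biased sign vectors is the dense weak hiding of Peng et al. (2026). For exact oracles, the $\epsilon^{-2}$ bound is now known in fixed dimension (arXiv:2612.39689; arXiv:2612.42959). We need a low-dimensional chain whose links can be hidden separately. We build one by reusing coordinates, in the spirit of Bennett (1989).

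**Relation to our work.** The algorithm draws on multilevel Monte Carlo (Giles, 2008; Hu et al., 2023a), normalized variance-reduced steps (Fang et al., 2018) and nested reference points (Zhou et al., 2018). Its data reuse is justified by description length, as in Dwork et al. (2015). The new ingredients are a mechanism that makes every link of a chain require many lower solutions, and an estimator whose most expensive levels are the cheapest to store.

## 3 Memory-Bounded Methods and Their Complexity

**Assumption 1.** *For a constant $L\ge1$ and all $(\eta,\xi)$:*

*(i) $g(x,\cdot;\eta,\xi)$ is $1$-strongly convex and $\|\nabla_2g(x,0;\eta,\xi)\|\le L$ for all $x$.*

*(ii) $f,\nabla f,\nabla g,\nabla^2g$ are $L$-Lipschitz in $(x,y)$.*

*Moreover, the expectations in (1) are finite and $F(0)-\inf F\le1$.*

This is a normalized, global version of the sample-wise conditions of Anonymous (2027). Their regional bound on $\nabla g$ is replaced by the bound at $y=0$.

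**Oracle.** In general CSBO, denoted $M=\infty$, the contexts $\xi_1,\xi_2,\dots$ are i.i.d. In an $M$-task problem, $\xi$ is uniform on tasks $\xi_1,\dots,\xi_M$. In both cases the samples $\eta_{ij}\sim\mathbb P_{\eta|\xi_i}$ are conditionally independent. A call $(i,j,x,y)$ returns $f,\nabla f,g,\nabla g,\nabla^2g$ at $(x,y;\eta_{ij},\xi_i)$. Contexts are seen only through this oracle, and indices may be reused freely.

**Definition 1 ($S$-bit algorithm).** *An $S$-bit algorithm carries a state in $\{0,1\}^S$ between calls. Each call is a function of the state, the next state is a function of the state and the answer, and the output is a function of the last state. These are arbitrary measurable functions. They may also depend on the time and on a random seed, neither of which is charged to memory.*

Let $N^\star$ be the least number of calls with which an $S$-bit algorithm guarantees $\mathbb E\|\nabla F(\widehat x)\|^2\le\epsilon^2$ on all instances with given $M,d_x,d_y$ satisfying Assumption 1.

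**Theorem 1 (Memory–oracle trade-off).** *Fix $L\ge1$, $a>0$ and $b\in[0,\infty]$. Let $S=\lceil\epsilon^{-a}\rceil d_y$ and $M=\lceil\epsilon^{-b}\rceil$. Suppose $\log^3(1/\epsilon)\le d_x\le\epsilon^{-o(1)}$ and $d_y\ge d_x$. Then*

$$
\lim_{\epsilon\to0}\frac{\log N^\star}{\log(1/\epsilon)}=
\begin{cases}\max\{4-a/2,\;3\},&a<b,\\[2pt] 3,&a>b.\end{cases}
$$

The proof, in Appendix C, combines Theorems 2 and 5 below. For $0<b<2$, the exponent jumps from $4-b/2$ to $3$ when all tasks fit in memory.

## 4 The Limits of Bounded-State Methods

### 4.1 The Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $J,k\ge1$ be integers, and let*

$$
\epsilon\le c^J,\qquad d_x\ge CJ\epsilon^{-2/J}\log(1/\epsilon),\qquad d_y\ge C\log(1/\epsilon).
$$

*Suppose an algorithm makes $N$ calls, and either*

*(i) it has $kd_y$ bits, $Ck\le M\le\infty$, and $N\le c^J\epsilon^{-4}/\sqrt k$; or*

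*(ii) its memory is arbitrary, $1\le M\le\infty$, and $N\le c^J\epsilon^{-3}$.*

*Then $\mathbb P(\|\nabla F(\widehat x)\|\ge2\epsilon)\ge3/4$ on some instance satisfying Assumption 1 with $L=1$.*

The theorem also bounds expected cost. Stopping an algorithm at four times a bound on its expected cost changes its output with probability at most $1/4$. Taking $J=\lceil4/\delta\rceil$ gives the following consequence.

**Corollary 3 (Shared states).** *Fix $\delta>0$ and let $d_y\ge d_x\ge\epsilon^{-\delta}$. A method that stores polylogarithmically many vectors, with polylogarithmically many bits per coordinate, needs $\widetilde\Omega(\epsilon^{-4})$ calls. This holds already with polylogarithmically many tasks.*

The corollary covers RT-MLMC and RCSL-GA at such precision, including variants with adaptive correction probabilities or different refinement rules. With the same number of tasks, per-task methods use $\widetilde O(\epsilon^{-3})$ calls.

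### 4.2 A Chain That Reuses Its Coordinates

Fix integers $B\ge2$ and $J,q\ge1$. Put $T=B^J$ and $\Sigma_q=\{\pm q^{-1/2}\}^q$. A *word* is an element of $[2B]^j$ with $1\le j\le J$, and a *leaf* is a word of length $J$. We write $\mu b$ for $\mu$ followed by the letter $b$, where $\mu$ may be empty. Each word $\nu$ has a secret $\theta_\nu\in\Sigma_q$.

The variable $w$ has only $2BJ$ blocks $w_{j,b}\in\mathbb R^q$. Set $u_{j,b}=B^{j/2}w_{j,b}$. Let $\rho(u)=\varrho(\|u\|)u/\|u\|$, where $\varrho$ is smooth and nondecreasing, $\varrho(t)=t$ on $[0,2]$, and $\varrho=3$ on $[4,\infty)$. For a word $\nu$ of length $j$ ending in $b$, put

$$
\rho_\nu=\rho(u_{j,b}),\qquad s_\nu=32\|\rho_\nu-\theta_\nu\|^2\in[0,512].
$$

We say that $w$ *hits* $\nu$ if $s_\nu\le8$, that is, if $\|\rho_\nu-\theta_\nu\|\le1/2$. Define $\sigma(s)=(8-s)_+^2$ and the gates

$$
\gamma_{\mu b}=\Big(1-\sum_{a<b}(s_{\mu a}-1)_+^2-\sum_{a\ge b}(7-s_{\mu a})_+^2\Big)_+^2 .
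$$

On the closed support of $\gamma_{\mu b}$,

$$
s_{\mu a}\le2\quad(a<b),\qquad s_{\mu a}\ge6\quad(a\ge b).\tag{2}
$$

Hence sibling gates have disjoint supports. Let $A_\nu$ be the product of $\gamma_\pi$ over all nonempty prefixes $\pi$ of $\nu$, including $\nu$, and let $A_\emptyset=1$.

For a leaf $\nu$, put $D_\nu=1$ and $Q_\nu=0$. For $|\mu|<J$, put $s_{\mu0}=0$ and

$$
\begin{aligned}
D_\mu&=\frac1B\sum_{a>B}\sigma(s_{\mu a}),\\
Q_\mu&=\frac1B\sum_{b=1}^{2B}\Big[K\sigma(s_{\mu b})(513-s_{\mu(b-1)})+\gamma_{\mu b}\big(D_{\mu b}(513-s_{\mu b})+\kappa Q_{\mu b}\big)\Big].
\end{aligned}\tag{3}
$$

Here $K=10^6$, and $\kappa\in(0,1)$ is an absolute constant chosen in the proof. Let $\varphi(0)=0$ and $\varphi'(t)=\min\{(t-1)_+,1\}$. With $\alpha=\kappa^{J-1}$, define

$$
U=\sum_{j,b}B^{-j}\varphi(\|u_{j,b}\|)-Q_\emptyset,\qquad
W_\zeta=\frac{64\alpha}{T}\sum_{\text{leaves }\nu}A_\nu\langle\zeta_\nu,\rho_\nu\rangle,\qquad
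U^\circ=U+W_\theta .
$$

The function $W_\zeta$ is defined for any family of vectors $\zeta_\nu\in\mathbb R^q$. Adding $W_\theta$ removes from $U$ the terms that point toward undiscovered leaf secrets.

The *triggers* of $\nu=\mu b$ are its next sibling $\mu(b+1)$ and its children $\nu a$ with $a>B$, when these exist.

**Lemma 4 (Chain).** *The following hold with absolute implied constants.*

*(a) $U$ and $\nabla U$ are $O(1)$-Lipschitz, and $U(0)-\inf U=O(1)$.*

*(b) If all $\|\zeta_\nu\|\le1$, then $|W_\zeta|=O(\alpha/T)$, $\|\nabla W_\zeta\|=O(\alpha/\sqrt T)$, and $\nabla W_\zeta$ is $O(\alpha)$-Lipschitz.*

*(c) If $w$ does not hit the one-letter word $(2B)$, then $\|\nabla U(w)\|\ge\alpha/\sqrt T$.*

*(d) On the open set where neither $\nu$ nor a trigger of $\nu$ is hit, $U^\circ$ and all $A_\lambda$ are given by formulas not involving $\theta_\nu$.*

### 4.3 Locking the Chain with Lower-Level Solutions

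A *$\tau$-copy* of $\theta\in\Sigma_q$ is a random element of $\Sigma_q$ with independent coordinates and mean $\tau\theta$. For an integer $n\ge1$, set

$$
\tau=(8n)^{-1/2},\qquad r=(16\tau T)^{-1/2},
$$

and assume $\tau T\ge1$. A context $\xi=(\vartheta,\zeta)$ consists of a uniform *key* $\vartheta\in\Sigma_{d_y}$ and independent $\tau$-copies $\zeta_\nu$ of the leaf secrets. A conditional sample $\eta$ is a $2r$-copy of $\vartheta$. For a small absolute constant $c_0$, let

$$
\begin{aligned}
g(x,y;\eta,\xi)&=\tfrac12\|y-\eta\|^2,\qquad \chi_\xi(y)=\big(1-r^{-2}\|y-2r\vartheta\|^2\big)_+^2,\\
f(x,y;\eta,\xi)&=c_0\big[U^\circ(\sqrt\tau x)-\tau^{-1}\chi_\xi(y)W_\zeta(\sqrt\tau x)\big].
\end{aligned}\tag{4}
$$

Then $y^\star(x;\xi)=2r\vartheta$ and $F(x)=c_0U(\sqrt\tau x)$.

Finding the next leaf secret requires $n$ copies of it, and a context shows its copy only near its own lower solution. When $n$ is a large multiple of $k$, these solutions cannot all be remembered. Each of $T$ successive leaves then costs $\Omega(n/r^2)$ calls. Appendix A proves Lemma 4 and Theorem 2.

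## 5 Cached Multilevel Descent

In this section and Appendix B, constants depend only on $L$, and $\widetilde O$ hides powers of $\log(1/\epsilon)$. Let $r_\ell=2^{-\ell}$. Let $H$ be the least positive integer with $C_1Hr_H\le\epsilon$, where $C_1$ is a large constant.

### 5.1 Transporting Lower Solutions

Index $j\in\{0,\dots,H\}$ is *due* at time $t$ if $2^{H-j}$ divides $t$. The *anchor* $X_j$ is the iterate at the latest time when $j$ was due. Steps will have length at most $r_H$, so

$$
X_H=x_t,\qquad\|X_j-X_{j-1}\|\le r_j.\tag{5}
$$

A *ladder of height $\ell$* for a context $\xi$ consists of rungs $Y_0,\dots,Y_\ell$. Rung $Y_j$ is the result of $4^{\ell-j}$ steps

$$
u_p=u_{p-1}-\frac{\nabla_2g(X_j,u_{p-1};\eta_p,\xi)-\nabla_2g(X_{j-1},Y_{j-1};\eta_p,\xi)}{p+L},\qquad u_0=Y_{j-1},\tag{6}
$$

with fresh samples. For $j=0$, omit the subtracted gradient and start from $0$. The rungs that change often need few steps.

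We estimate hypergradients by the usual auxiliary recursion. With $z_0=0$ and $P=\lceil2LH\rceil$, set

$$
\begin{aligned}
z_{p+1}&=z_p-\tfrac1{2L}\big[\nabla^2_{22}g(x,y;\eta_p,\xi)z_p-\nabla_2f(x,y;\eta_p,\xi)\big]\quad(0\le p<P),\\
\widehat\psi(x,y)&=\nabla_1f(x,y;\eta_P,\xi)-\nabla^2_{12}g(x,y;\eta_P,\xi)z_P .
\end{aligned}\tag{7}
$$

A *level-$\ell$ particle* is a random context with a ladder $Y$ of height $\ell$ and a ladder $Y'$ of height $\ell-1$. Its output is

$$
\widehat\psi(X_\ell,Y_\ell)-\widehat\psi(X_{\ell-1},Y'_{\ell-1}),\tag{8}
$$

with the same fresh samples in both terms. For $\ell=0$, the second ladder and second term are absent.

### 5.2 The Algorithm and Its Complexity

Level $\ell$ uses $n_\ell=\lceil C_2H^6d_\ell r_\ell^2/\epsilon^2\rceil$ particles. Here $C_2$ is a large constant, $d_\ell=d_x$ if the level is cached, and $d_\ell=1$ otherwise.

> **Algorithm 1** Cached multilevel descent
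>
> **Input:** a set of cached levels, $x_0=0$, $\bar T=\lfloor8/(\epsilon r_H)\rfloor+1$.
>
> For $t=0,\dots,\bar T-1$:
> 1. Update the anchors.
> 2. For each due cached level $\ell$, recompute the due rungs of its $n_\ell$ permanent particles, in increasing order. Set $v^\ell$ to their average output.
> 3. For each due uncached level $\ell$, build $n_\ell$ new particles one at a time, discarding each after use. Set $v^\ell$ to their average output.
> 4. Set $v_t=\sum_{\ell=0}^Hv^\ell$ and $x_{t+1}=x_t-\frac{r_H}2v_t/\|v_t\|$, with no move if $v_t=0$.
>
> **Output:** the $x_t$ with the smallest $\|v_t\|$.

Stored vectors are rounded to fixed nets of accuracy $\epsilon^{O(1)}$.

**Theorem 5.** *Under Assumption 1, for $\epsilon\le1/2$, the guarantee $\mathbb E\|\nabla F(\widehat x)\|^2\le\epsilon^2$ can be achieved with:*

*(i) $\widetilde O(kd_y+d_x)$ bits and $\widetilde O\big(\min\{\epsilon^{-4},\ \epsilon^{-4}\sqrt{d_x/k}+d_x\epsilon^{-3}\}\big)$ calls, for any $k\ge1$ and $M\le\infty$;*

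*(ii) $\widetilde O((M+d_x)d_y)$ bits and $\widetilde O(d_x\epsilon^{-3})$ calls, for $M<\infty$.*

The proof is in Appendix B. An uncached level costs about $\epsilon^{-3}/r_\ell$ calls, while caching it takes about $d_xr_\ell^2/\epsilon^2$ states. Thus $k$ states cover all levels with $r_\ell\le\epsilon\sqrt{k/d_x}$, which explains the square root.

## 6 Conclusion

Shared states have a polynomial cost in CSBO that no correction rule removes. In subpolynomial upper dimension, $k$ states save a factor $\sqrt k$, until either the $\epsilon^{-3}$ floor is reached or all tasks fit in memory. When $d_x$ and $k$ both grow polynomially, our bounds differ by at most a factor $\widetilde O(d_x)$, and the exact dependence on $d_x$ remains open. The memory lower bound uses noisy lower gradients and does not apply to classes in which observed context features predict the lower solution.

## REFERENCES

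Anonymous. When single-loop methods fail: Randomized correction for contextual stochastic bilevel optimization. Under review at ICLR, 2027.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

C. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 1989.

M. Blanchard, J. Zhang, P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization. arXiv:2302.04963, 2023.

A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.

M. Bouscary, J. Zhang, S. Amin. Reducing contextual stochastic bilevel optimization via structured function approximation. *ICLR*, 2026.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

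C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

*Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* arXiv:2612.42959.

S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

*Gradient descent is optimal for nonconvex optimization when $d\ge7$.* arXiv:2612.39689.

R. Grazzi, M. Pontil, S. Salzo. Bilevel optimization with a lower-level contraction: Optimal sample complexity without warm-start. *JMLR*, 2023.

Z. Guo, Q. Hu, L. Zhang, T. Yang. Randomized stochastic variance-reduced methods for multi-task stochastic bilevel optimization. arXiv:2105.02266, 2021.

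L. He, S. Kasiviswanathan. Debiasing conditional stochastic optimization. arXiv:2304.10613, 2023.

Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. *NeurIPS*, 2023a.

Q. Hu, Z.-H. Qiu, Z. Guo, L. Zhang, T. Yang. Blockwise stochastic variance-reduced methods with parallel speedup for multi-block bilevel optimization. *ICML*, 2023b.

A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827, 2026.

Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

B. Woodworth, N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

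Z. Yang, Y. Lin, D. Kuhn, Y. Hu, M.-C. Yue. Fully first-order methods for contextual stochastic bilevel optimization. OpenReview, 2025.

D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A Proofs for the Lower Bound

### A.1 Proof of Lemma 4

*Step 1: regularity.* Define the *size* of a function as the maximum of its supremum norm, its Lipschitz constant and the Lipschitz constant of its gradient. We show by induction from the leaves that $Q_\mu$ has size at most $1/\kappa$ in the variable $B^{|\mu|/2}w$.

Let $j=|\mu|+1$ and work first in the variable $B^{j/2}w$.

- Each $s_{\mu b}$ depends on one block and has size $O(1)$. By induction, $\kappa Q_{\mu b}$ has size at most $1$.
- $D_{\mu b}$ is constant, or is an average of $B$ functions of distinct blocks. Their values are $O(1)$, their gradients are $O(\sqrt B)$, and their gradients are $O(B)$-Lipschitz. So $D_{\mu b}$ has size $O(1)$.
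- Write $\gamma_{\mu b}=(1-e)_+^2$. The function $e$ is block-separable, so $\nabla e$ is $O(1)$-Lipschitz and $\|\nabla e\|=O(\sqrt e)$. Only the region $e\le1$ matters, so $\gamma_{\mu b}$ has size $O(1)$.

The gated terms in (3) have disjoint supports, so their sum has size $O(1)$. The terms containing $K$ couple only neighbouring blocks. Their sum has value $O(B)$, gradient $O(\sqrt B)$ and an $O(1)$-Lipschitz gradient.

Dividing by $B$ and passing to the variable $B^{(j-1)/2}w$ multiplies these three bounds by $1/B$, $1/\sqrt B$ and $1$. Hence $Q_\mu$ has size at most an absolute constant $C'>1$ that does not depend on $\kappa$. Take $\kappa=1/C'$.

The first sum in $U$ is nonnegative, vanishes at $0$, and has a $1$-Lipschitz gradient of squared norm at most $\sum_j2B\cdot B^{-j}\le4$. This proves (a).

In the variable $w$, a level-$j$ gate takes values in $[0,1]$, has gradient $O(B^{j/2})$, and has an $O(B^j)$-Lipschitz gradient. For a leaf $\nu$, the map $\rho_\nu$ satisfies the same derivative bounds with $j=J$. Since $\sum_jB^{j/2}=O(\sqrt T)$, the product rule gives (b) for each summand of $W_\zeta$. The summands have disjoint supports, so (b) follows.

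*Step 2: monotonicity.* Regard the $s_\nu$ as independent variables. Among the gates $\gamma_{\mu b'}$, at most one has a nonzero derivative in $s_{\mu b}$. By (2), this requires $1<s_{\mu b}<7$. The derivative is at most $4$ in absolute value, and the gate multiplies a number in $[0,64\cdot513+1]$. Its contribution to $B\,\partial Q_\mu/\partial s_{\mu b}$ is therefore at most $K$ in absolute value.

On the other hand, $-K\sigma'(s)\ge2K$ for $s\le7$. Consequently,

$$
-B\frac{\partial Q_\mu}{\partial s_{\mu b}}\ge E_{\mu b}:=\mathbf 1\{s_{\mu b}\le7\}+\sigma(s_{\mu(b+1)})+\gamma_{\mu b}D_{\mu b},
$$

where the middle term is absent for $b=2B$.

The variable $s_{\mu b}$ enters $Q_\emptyset$ through $Q_\mu$, with coefficient $(\kappa/B)^{|\mu|}A_\mu$. It also enters through the nonincreasing function $D_\mu$, whose coefficient is a nonnegative multiple of $A_\mu$. Thus, with $j=|\mu|+1$,

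$$
\omega_{\mu b}:=-\frac{\partial Q_\emptyset}{\partial s_{\mu b}}\ge\kappa^{j-1}B^{-j}A_\mu E_{\mu b}\ge0,\qquad \omega_{\mu b}=0\ \text{ if }A_\mu=0.\tag{9}
$$

For $u=u_{j,b}$, the chain rule gives

$$
\nabla_uU=B^{-j}\varphi'(\|u\|)\frac u{\|u\|}+64\sum_{|\mu|=j-1}\omega_{\mu b}\,\nabla\rho(u)\big(\rho(u)-\theta_{\mu b}\big).\tag{10}
$$

*Step 3: the gradient is large.* Suppose some $\|u_{j,b}\|\ge2$. Every term of the sum in (10) has a nonnegative radial component, because $\varrho'\ge0$ and $\varrho(\|u\|)\ge2>\|\theta_{\mu b}\|$. Hence $\|\nabla_uU\|\ge B^{-j}$ and $\|\nabla_wU\|\ge B^{-j/2}\ge\alpha/\sqrt T$.

Now suppose all $\|u_{j,b}\|<2$. We find a word $\mu b$ with

$$
A_\mu=1,\qquad s_{\mu b}\ge1,\qquad E_{\mu b}\ge1.\tag{11}
$$

Call $\mu$ *complete* if it is a leaf or if $s_{\mu b}<1$ for all $b$. The empty word is incomplete because $(2B)$ is not hit. Starting there, let $\mu$ be incomplete with $A_\mu=1$.

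If some $s_{\mu b}\in[1,7]$, then (11) holds. It also holds if $s_{\mu b}>7$ and $s_{\mu(b+1)}<1$ for some $b$. Otherwise there is a $b$ with $s_{\mu a}<1$ for $a<b$ and $s_{\mu a}>7$ for $a\ge b$, so $\gamma_{\mu b}=1$. If $\mu b$ is complete, then $D_{\mu b}\ge1$ and (11) holds. If not, repeat with $\mu b$ in place of $\mu$. Leaves are complete, so this terminates.

Since $A_\mu=1$, all other $A_{\mu'}$ of the same length vanish. Only $\mu b$ therefore contributes to the sum in (10). The first term of (10) is nonzero only when $\|u\|>1$, and then its inner product with $u-\theta_{\mu b}$ is positive. Projecting on that direction gives

$$
\|\nabla_uU\|\ge64\,\omega_{\mu b}\|u-\theta_{\mu b}\|\ge\kappa^{j-1}B^{-j}.
$$

Multiplying by $B^{j/2}$ proves (c).

*Step 4: hiding.* Let $\nu=\mu b$ and $s_\nu>8$. Then $\sigma(s_\nu)=0$. Gates $\gamma_{\mu b'}$ with $b'>b$ vanish, and the others contain $s_\nu$ only through $(7-s_\nu)_+=0$.

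Two occurrences of $513-s_\nu$ remain in (3). One is multiplied by $\sigma(s_{\mu(b+1)})$, which is zero when no trigger is hit. The other is multiplied by $D_\nu$, which is then zero unless $\nu$ is a leaf. For a leaf, its contribution to $Q_\emptyset$ is

$$
\frac\alpha TA_\nu\big(481-32\|\rho_\nu\|^2+64\langle\theta_\nu,\rho_\nu\rangle\big).
$$

The last term cancels in $U^\circ$. This proves (d). □

### A.2 A Guessing Lemma

One lemma controls both the chain secrets and the keys.

**Lemma 6.** *Let $\theta_1,\theta_2,\dots$ be independent and uniform on $\Sigma_q$. A procedure with unlimited memory adaptively requests at most $m$ independent $\tau$-copies in total and makes at most $N$ guesses $(i,u)$. A guess succeeds if $\|u-\theta_i\|\le1/2$. The outcome is announced, and a success reveals $\theta_i$. The probability of succeeding on $n$ distinct indices is at most*

$$
N^{n/2}\exp\big(-3nq/16+m\tau^2q/2\big).
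$$

*Proof.* Let $\mathbb P_0$ be the law under which all copies are replaced by independent uniform vectors. A success implies $\langle u/\|u\|,\theta_i\rangle\ge\sqrt3/2$. For $u$ independent of $\theta_i$, Hoeffding's inequality bounds its probability by $e^{-3q/8}$.

Fix $n$ candidate times for the first $n$ successes on new indices. Consider a modified run that declares success and reveals the secret at those times. It declares failure for every other guess on an unrevealed index. If the candidate times are the actual ones, the two runs agree through the last of them.

In the modified run under $\mathbb P_0$, every unrevealed secret is independent of the history. The $n$ designated guesses are thus all correct and on new indices with probability at most $e^{-3nq/8}$. Summing over the times bounds the $\mathbb P_0$-probability in question by $N^ne^{-3nq/8}$.

The likelihood ratio of the true law to $\mathbb P_0$ is a product of at most $mq$ factors $1\pm\tau$. Under $\mathbb P_0$, each factor has conditional second moment $1+\tau^2$. The ratio therefore has second moment at most $e^{m\tau^2q}$. Apply Cauchy–Schwarz. □

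### A.3 Proof of Theorem 2

Below, $c$ denotes small absolute constants. We may assume $N\le\epsilon^{-4}$.

*Step 1: parameters and admissibility.* Let

$$
n_{\max}=\Big\lfloor\frac{c_0^2\alpha^2}{128\cdot2^J\epsilon^2}\Big\rfloor .
$$

Since $\epsilon\le c^J$, we have $n_{\max}\ge\max\{1,c^J\epsilon^{-2}\}$. For $1\le n\le n_{\max}$, set

$$
T_0=\frac{c_0^2\alpha^2\tau}{16\epsilon^2},\qquad B=\lfloor T_0^{1/J}\rfloor,\qquad q=\lceil C'\log(1/\epsilon)\rceil,
$$

with $C'$ a large absolute constant. Then $\tau T_0\ge2^J$. It follows that $B\ge2$, $2^{-J}T_0\le T\le T_0\le\epsilon^{-2}$ and $\tau T\ge1$. There are at most $2(2B)^J\le2\epsilon^{-4}$ words. The construction uses $2BJq\le d_x$ coordinates and ignores the rest.

By Lemma 4(b), the function $\tau^{-1}W_\zeta(\sqrt\tau x)$ has value $O(r^2)$, gradient $O(r)$ and an $O(1)$-Lipschitz gradient. The corresponding bounds for $\chi_\xi$ are $1$, $O(1/r)$ and $O(1/r^2)$. Together with Lemma 4(a), this shows that (4) satisfies Assumption 1 with $L=1$ when $c_0$ is small.

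Draw all secrets independently and uniformly. For finite $M$, draw the $M$ tasks independently from the context law. Then

$$
F(x)=c_0(U-W_e)(\sqrt\tau x),\qquad e_\nu=\frac1{\tau M}\sum_{i=1}^M\zeta_{i,\nu}-\theta_\nu.
$$

The bound on $F(0)-\inf F$ still holds, since $|W_e|=O(1/(\tau T))$. For $M=\infty$, put $e=0$.

Given $\theta_\nu$, the coordinates $Z$ of $\tau\sqrt{Mq}\,e_\nu$ are independent and $1$-sub-Gaussian, so $\mathbb Ee^{Z^2/4}\le\sqrt2$. Markov's inequality gives $\|e_\nu\|^2\le32n/M$, except with probability $e^{-q/2}$.

Suppose $M/n$ exceeds a large constant. A union bound and Lemma 4(b,c) show that, with probability at least $11/12$,

$$
\|\nabla F(x)\|\ge\tfrac12c_0\alpha\sqrt{\tau/T}\ge2\epsilon\quad\text{whenever }\sqrt\tau x\text{ does not hit }(2B).\tag{12}
$$

*Step 2: how a word can be hit.* Treat the output as call $N+1$. Let $t_\nu$ be the first call whose point $\sqrt\tau x$ hits $\nu$, with $t_\nu=\infty$ if there is none. A call $(i,j,x,y)$ *opens* context $i$ if $\|y-2r\vartheta_i\|\le r$. It *probes* a leaf $\nu$ if it opens its context and $\sqrt\tau x\in\operatorname{supp}A_\nu$.

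We claim that, with probability at least $11/12$, every word $\nu$ with $t_\nu<\infty$ satisfies the following property.

> (★) A trigger of $\nu$ is hit before $t_\nu$, or $\nu$ is a leaf that is probed through $n$ distinct contexts before $t_\nu$.

Fix $\nu$ and condition on all randomness except $\theta_\nu$ and its copies. Simulate the algorithm as follows. At each call, guess $\rho_\nu$, and stop if the guess succeeds. Otherwise, abort if the call hits a trigger of $\nu$. If it probes $\nu$ through a new context $i$, request $\zeta_{i,\nu}$, aborting at the $n$-th such context.

By Lemma 4(d), the simulation can recognize probes and compute every answer. Indeed, on a call that does not probe $\nu$, the term containing $\zeta_{i,\nu}$ vanishes near the query point.

If $\nu$ is hit in violation of (★), the simulation succeeds. Lemma 6, with one secret and $n$ copies, bounds this probability by $\sqrt{N+1}\,e^{-q/8}$. A union bound over words proves the claim.

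*Step 3: the leaves are found in order.* Assume (★). By (2), a probe of a leaf with prefix $\mu b$ hits every $\mu a$ with $a<b$.

Suppose $\mu b$ is hit. Follow triggers backwards in time using (★). This ends at a leaf that was probed before $t_{\mu b}$. Each move goes to a next sibling or a child, so the leaf has a prefix $\mu b'$ with $b'\ge b$. If $b'>b$, its probe would hit $\mu b$ before $t_{\mu b}$, which is impossible. Hence $b'=b$, and

$$
t_{\mu a}<t_{\mu b}\qquad\text{whenever }a<b\text{ and }t_{\mu b}<\infty.\tag{13}
$$

In particular, the trigger in (★) is never the next sibling. Every hit leaf was therefore first probed through $n$ distinct contexts. Every hit non-leaf $\nu$ is preceded by a child $\nu a$ with $a>B$, and so, by (13), by all of $\nu1,\dots,\nu B$. By induction, it is preceded by all its extensions by letters in $[B]$.

Suppose $(2B)$ is hit. Then all $T$ leaves in $[B]^J$ are hit. Take two of them, $\lambda<\lambda'$ in lexicographic order, with prefixes $\mu a$ and $\mu b$ where $a<b$. A probe of $\lambda'$ hits $\mu a$, so it occurs no earlier than $t_{\mu a}\ge t_\lambda$. The probes that precede the hit of $\lambda'$ thus lie in $[t_\lambda,t_{\lambda'})$. Applying this to consecutive leaves gives:

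> (★★) If $(2B)$ is hit, the $N$ calls contain $T$ disjoint time intervals, each of which opens $n$ distinct contexts.

No memory restriction has been used so far.

*Step 4: opening many contexts takes time.* Assume $32k\le n_{\max}$. Take $n=32k$ and $m=\lfloor n/(32r^2)\rfloor\le\epsilon^{-4}$.

Condition on the seed, the chain secrets and their copies, all of which are independent of the keys. Fix a starting time and any state in $\{0,1\}^{kd_y}$, and run the algorithm for at most $m$ calls from that state.

This run is a procedure as in Lemma 6 for the keys, with dimension $d_y$ and bias $2r$. Each call needs at most one new copy $\eta_{ij}$ and one guess $(i,y/(2r))$. If the guess fails, $\chi_{\xi_i}$ vanishes near $y$. If it succeeds, the key is known. The probability of opening $n$ distinct contexts is thus at most

$$
m^{n/2}\exp(-3nd_y/16+2mr^2d_y)\le m^{n/2}e^{-nd_y/8}\le e^{-2kd_y},
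$$

where we used $d_y\ge8\log m$.

Take a union bound over $N$ starting times and $2^{kd_y}$ states. Except with probability $Ne^{-kd_y}\le1/12$, no such run opens $n$ distinct contexts. This includes the runs from the states that the algorithm actually reaches, however they depend on the data.

*Step 5: conclusion.* With probability at least $3/4$, the events of Steps 1, 2 and 4 all hold. If the output also hits $(2B)$, every interval in (★★) has more than $m$ calls. Then

$$
N\ge\frac{Tn}{32r^2}=\frac{T^2}{16\tau}\ge c^J\frac{\epsilon^{-4}}{\sqrt k}.
$$

For smaller $N$, (12) gives $\|\nabla F(\widehat x)\|\ge2\epsilon$ with probability at least $3/4$. Averaging over the secrets, and over the tasks if $M<\infty$, yields a fixed instance. This proves (i) when $32k\le n_{\max}$.

For (ii), take $n=n_{\max}$ and make all contexts identical. Set $g=\frac12\|y\|^2$ and $\chi\equiv1$, and let $\zeta$ be the conditional sample. Then $F(x)=c_0U(\sqrt\tau x)$. Steps 1–3 apply with $e=0$ and with sample indices $(i,j)$ in the role of contexts that are always open. By (★★), hitting $(2B)$ requires

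$$
N\ge Tn\ge c^J\sqrt n\,\epsilon^{-2}\ge c^J\epsilon^{-3}.
$$

This proves (ii). Finally, if $32k>n_{\max}$, then $c^J\epsilon^{-4}/\sqrt k\le\epsilon^{-3}$, so (i) follows from (ii) after decreasing $c$. □

## B Convergence Proofs

### B.1 Concentration and Ladder Accuracy

Following the method of Pinelis (1994), say that a random vector $Z$ has *scale* $s$ if $\mathbb E\cosh(\lambda\|Z\|)\le e^{\lambda^2s^2/2}$ for all $\lambda$. Then $\mathbb P(\|Z\|\ge ts)\le2e^{-t^2/2}$. A vector bounded by $s$ has scale $s$. By convexity, if $\|Z\|\le\|Z_1\|+\|Z_2\|$, the sum of scales of $Z_1$ and $Z_2$ is a scale of $Z$.

If $\mathbb EZ=0$ and $\|Z\|\le s$, then for every fixed vector $a$,

$$
\mathbb E\cosh(\lambda\|a+Z\|)\le\cosh(\lambda\|a\|)\cosh(\lambda s).\tag{14}
$$

To see this, note that $t\mapsto\cosh(\lambda\sqrt t)$ is increasing and convex, and that $\|a+Z\|^2\le\|a\|^2+s^2+2\langle a,Z\rangle$. The centered variable $\langle a,Z\rangle$ lies between $\pm s\|a\|$. The left side of (14) is therefore at most the average of the two values $\cosh(\lambda(\|a\|\pm s))$.

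For independent $Z_1,\dots,Z_n$ of scale $s$, symmetrization and (14) give

$$
\mathbb E\cosh\Big(\lambda\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|\Big)\le\prod_i\mathbb E\cosh(2\lambda\|Z_i\|).
$$

Their centered average thus has scale $2s/\sqrt n$.

**Lemma 7.** *Fix a context and anchors satisfying (5). A ladder of height $\ell$ satisfies $\|Y_j-Y_{j-1}\|\le Lr_j$ surely, with $Y_{-1}=0$. Moreover, $Y_\ell-y^\star(X_\ell;\xi)$ has scale $C(\ell+1)r_\ell$.*

*Proof.* Write $G=\mathbb E_{\eta|\xi}g$ and condition on the rungs below $j$. Let $\Gamma_p(u)$ be the numerator in (6), as a function of $u=u_{p-1}$, and let $\Gamma$ be its mean. These maps have symmetric Jacobians with spectrum in $[1,L]$. Also $\|\Gamma_p(u_0)\|\le Lr_j$, by (5) for $j\ge1$ and by Assumption 1(i) for $j=0$.

Step $p$ contracts distances by the factor $1-1/(p+L)$ and moves $u_0$ by at most $Lr_j/(p+L)$. By induction, $\|u_p-u_0\|\le Lr_j$. Hence the noise $\Gamma_p(u_{p-1})-\Gamma(u_{p-1})$ is bounded by $Cr_j$.

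Let $u^\circ$ be the root of $\Gamma$, so that $\|u^\circ-u_0\|\le Lr_j$. Put $Z_p=(p+L)(u_p-u^\circ)$. By the same contraction, $Z_p$ is a predictable vector of norm at most $\|Z_{p-1}\|$, minus the noise. Iterating (14) for $m=4^{\ell-j}$ steps shows that $u_m-u^\circ$ has scale $Cr_j/\sqrt m=Cr_\ell$. Therefore

$$
\Gamma(Y_j)=\nabla_2G(X_j,Y_j)-\nabla_2G(X_{j-1},Y_{j-1})
$$

has scale $Cr_\ell$, with the last term absent for $j=0$. Summing over $j$, the residual $\nabla_2G(X_\ell,Y_\ell)$ has scale $C(\ell+1)r_\ell$. By strong convexity, its norm bounds $\|Y_\ell-y^\star(X_\ell;\xi)\|$. □

### B.2 Proof of Theorem 5

If $d_x>1/\epsilon$, both parts follow from the $\widetilde O(\epsilon^{-4})$ bound obtained below with no cached level. Whenever levels are cached, we may therefore assume $d_x\le1/\epsilon$.

*Step 1: bias and particle size.* Write $f_\xi,G_\xi$ for the conditional means of $f,g$, and let

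$$
\psi_\xi=\nabla_1f_\xi-\nabla^2_{12}G_\xi\,[\nabla^2_{22}G_\xi]^{-1}\nabla_2f_\xi .
$$

We use the standard facts that $\psi_\xi$ is bounded by $C$ and $C$-Lipschitz, that $y^\star(\cdot;\xi)$ is $L$-Lipschitz, and that $\nabla F(x)=\mathbb E\psi_\xi(x,y^\star(x;\xi))$ (Ghadimi & Wang, 2018; Anonymous, 2027, Appendix E.1). In particular, $\nabla F$ is bounded and Lipschitz.

Recursion (7) contracts by $1-1/(2L)$. By induction, $\|z_p\|\le L$, and for fixed samples $z_p$ is $(L^2+L)$-Lipschitz in $(x,y)$. Thus $\widehat\psi$ is bounded by $C$ and $C$-Lipschitz for fixed samples. Taking expectations in (7) shows that its conditional mean $\bar\psi_\xi$ satisfies

$$
\|\bar\psi_\xi-\psi_\xi\|\le L^2(1-1/(2L))^P\le L^2r_H .
$$

For fixed anchors, let $\Psi_\ell(X)=\mathbb E\bar\psi_\xi(X_\ell,Y_\ell)$, where $Y$ is a ladder of height $\ell$. Put $\Psi_{-1}=0$. The output (8) has mean $\Psi_\ell-\Psi_{\ell-1}$. By Lemma 7 and (5), it has scale $CHr_\ell$. For large $C_1$, Lemma 7 also gives

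$$
\|\Psi_H(X)-\nabla F(X_H)\|\le CHr_H\le\epsilon/32.\tag{15}
$$

*Step 2: finite precision.* All stored vectors have norm at most $\epsilon^{-C}$, and the run has at most $\epsilon^{-C}$ operations. Round each stored vector to a fixed $\delta$-net of a ball of that radius, with the origin included.

Compare the rounded computation of $v_t$ with the exact computation on the same anchors and samples. Recursions (6) and (7) are contractions, and each rung is $L$-Lipschitz in the preceding rung. The discrepancy is therefore at most $L^H\epsilon^{-C}\delta$. For $\delta=\epsilon^{C'}$ with $C'$ large, this is at most $\epsilon/32$, and the rounded steps have length at most $r_H$.

A ball of radius $R\ge\delta$ in $\mathbb R^d$ has a $\delta$-net with at most $(3R/\delta)^d$ points. Each stored vector in $\mathbb R^d$ thus takes $O(dH)$ bits, and there are at most $\exp(Cd_xH^2)$ anchor tuples. From now on, $v^\ell$ denotes the exact average computed on the actual anchors.

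*Step 3: concentration.* For fixed anchors satisfying (5), an average of $n_\ell$ independent particle outputs satisfies

$$
\mathbb P\Big(\|v^\ell-(\Psi_\ell-\Psi_{\ell-1})\|>\frac\epsilon{16(H+2)}\Big)\le2\exp(-cC_2d_\ell H^2).\tag{16}
$$

At an uncached level, the anchors are determined before the particles are drawn, so (16) applies conditionally on the past.

At a cached level, the anchors depend on the particles. However, the schedule is deterministic. For each $t$, it specifies in advance which samples produce the current rungs and outputs. Running those samples on any fixed anchor tuple gives an average to which (16) applies. Since $d_\ell=d_x$, we may take a union bound over all tuples satisfying (5), which include the actual one.

Now take a union bound over $t$ and $\ell$, and use (15). For large $C_2$, with probability at least $1-c\epsilon^2$,

$$
\|v_t-\nabla F(x_t)\|\le\epsilon/8\qquad\text{for all }t<\bar T.\tag{17}
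$$

Here $c$ can be made as small as we wish.

*Step 4: descent.* If (17) holds and $\|v_t\|>\epsilon/2$, smoothness gives

$$
F(x_{t+1})\le F(x_t)-\tfrac3{16}\epsilon r_H+Cr_H^2+C\delta\le F(x_t)-\tfrac18\epsilon r_H .
$$

This cannot happen at all $\bar T$ steps. Thus some $\|v_t\|\le\epsilon/2$, and the output satisfies $\|\nabla F(\widehat x)\|\le5\epsilon/8$. Since $\nabla F$ is bounded, $\mathbb E\|\nabla F(\widehat x)\|^2\le\epsilon^2$.

*Step 5: cost.* Index $j$ is due $O(2^j/\epsilon)$ times. Since $r_H\ge\epsilon/(2C_1H)$, we have $n_\ell=\widetilde O(d_\ell4^{-\ell}\epsilon^{-2})$.

Building a level-$\ell$ particle takes $\widetilde O(4^\ell)$ calls. An uncached level therefore costs $\widetilde O(2^\ell\epsilon^{-3})$ over the run. With no cached level, the total is $\widetilde O(\epsilon^{-4})$.

Maintaining one cached particle for the entire run costs

$$
O\Big(\sum_{j\le\ell}\frac{2^j}\epsilon4^{\ell-j}+\frac{2^\ell}\epsilon H\Big)=\widetilde O(4^\ell/\epsilon).\tag{18}
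$$

A cached level therefore costs $\widetilde O(d_x\epsilon^{-3})$.

Cache exactly the levels with $d_xr_\ell^2\le k\epsilon^2$. They contain $\widetilde O(k)$ particles. Each remaining level has $2^\ell<\epsilon^{-1}\sqrt{d_x/k}$, which gives the stated number of calls. The algorithm stores $\widetilde O(k)$ vectors in $\mathbb R^{d_y}$ and $O(H)$ vectors in $\mathbb R^{d_x}$. This proves (i).

*Step 6: all tasks in memory.* Use $d_\ell=d_x$ at every level. By listing each task equally often, we may assume $M\ge n_H$. This increases $M$ by at most $\widetilde O(d_x)$.

Let $h$ be the least level with $n_h\le M$. If $h=0$, cache every level, and (ii) follows. Otherwise $n_h\le M<4n_h$. Cache the levels above $h$ as before. In place of levels $0,\dots,h$, maintain one ladder $Y^i$ of height $h$ for each task $i$.

Whenever $j\le h$ is due, update the due rungs. Then let $v^j$ be the average of $n_j$ fresh copies of

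$$
\widehat\psi(X_j,Y^i_j)-\widehat\psi(X_{j-1},Y^i_{j-1}),\qquad i\text{ uniform on }[M].
$$

Both terms use the same samples from task $i$, and the second is absent for $j=0$.

By Lemma 7, these differences are bounded by $Cr_j$. Each $v^j$ therefore obeys the deviation bound in (16) around its conditional mean. The conditional means telescope to

$$
\frac1M\sum_{i=1}^M\bar\psi_{\xi_i}(X_h,Y^i_h).
$$

For fixed anchors, this average has mean $\Psi_h(X)$. Its terms are independent, and each differs from the deterministic vector $\bar\psi_{\xi_i}(X_h,y^\star(X_h;\xi_i))$ by a vector of scale $CHr_h$. Since $M\ge n_h$, it obeys the same deviation bound, uniformly over anchors as in Step 3.

There are at most $H+2$ deviations in total, so (17) and Step 4 still hold. By (18) and $M<4n_h$, the task ladders cost $\widetilde O(d_x\epsilon^{-3})$ calls. The new averages cost $\sum_j\widetilde O(n_j2^j/\epsilon)=\widetilde O(d_x\epsilon^{-3})$ calls. Only $\widetilde O(M)$ lower-level vectors are stored. This proves (ii). □

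## C Proof of Theorem 1

Take $J=\lceil4\log(1/\epsilon)/\log\log(1/\epsilon)\rceil$ in Theorem 2. Then $c^J=\epsilon^{o(1)}$, and the required upper dimension is $O(\log^{5/2}(1/\epsilon))$. Part (ii) gives $N^\star\ge\epsilon^{-3+o(1)}$ in all cases. If $a<b$, then $M\ge C\lceil\epsilon^{-a}\rceil$ for small $\epsilon$, and part (i) gives $N^\star\ge\epsilon^{-4+a/2+o(1)}$.

Conversely, apply Theorem 5(i) with $k=\epsilon^{-a}/\log^C(1/\epsilon)$ for a large $C$. Since $d_x\le d_y$, the algorithm fits in $S$ bits. It makes at most $\epsilon^{-\max\{4-a/2,\,3\}-o(1)}$ calls. If $a>b$, the algorithm of Theorem 5(ii) also fits in $S$ bits, and it makes at most $\epsilon^{-3-o(1)}$ calls. □
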